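# Learning for Tail Clients from Unbalanced Local Data: Minimax Rates and an Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how well one can minimize the superquantile of the loss over a population of clients when each training client holds finitely many examples. The answer covers every profile $k_1\ge\dots\ge k_n$ of local sample sizes. For VC dimension $d$ and tail threshold $\theta$, the minimax excess risk is $\sqrt{d/(\theta n_{\rm eff})}$, where $n_{\rm eff}=\min\{n,\min_{i\ge d/\theta}ik_i\}$. Hence Zipf-distributed sizes, averaging $O(\log n)$ examples per client, are as good as unlimited data on every client, while equal sizes leave an error floor. For convex Lipschitz losses we find the corresponding rate and attain it in polynomial time, although the debiased empirical objective is not convex. In that setting, accuracy $\varepsilon$ takes $\tilde\Theta(\min\{d\varepsilon^{-2},\varepsilon^{-4}\}/\theta)$ examples, even with adaptive sampling.

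## 1 Introduction

In federated learning, a model is trained on data held by many clients and then deployed on a larger population [1]. Clients differ, so a model with a small average loss can serve some of them badly. Pillutla, Laguel, Malick and Harchaoui [2] address this with $\Delta$-FL, which minimizes the *superquantile* of the client losses: the mean loss of the worst-off $\theta$ fraction of clients.

Their analysis assumes that each client can evaluate its expected loss exactly. Their stated goal, however, includes unseen and data-poor clients, and the median client in their experiments holds 69 or 179 examples. Local sampling noise cancels in an average. It does not cancel in a superquantile, which mistakes unlucky clients for badly served ones.

For example, let all clients have the same distribution. Suppose that model A has loss $0$ or $1$ with equal probability, and that model B always has loss $0.9$. If half of the clients hold at most two examples and $\theta<1/8$, the empirical superquantile of A tends to $1$. Model B is then selected, although A is better for every client.

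Discarding data-poor clients removes this bias but leaves fewer clients from which to learn the tail. We show that the best use of the data can be polynomially better than any such compromise, and we characterize it.

### 1.1 Contributions

**Minimax Rates.** Let $n$ independently drawn clients hold $k_1\ge\dots\ge k_n$ examples. For any classifier family of VC dimension $d\ge2$, the minimax excess superquantile risk on the population is, up to logarithmic factors,
$$
\mathcal E_{\rm cls}=\sqrt{\frac d{\theta n}}+\max_{i\le n}\min\Big\{\frac1{\sqrt{k_i}},\sqrt{\frac d{\theta ik_i}}\Big\}.\tag{1}
$$
For convex Lipschitz losses in dimension $d$, it is
$$
\mathcal E_{\rm cvx}=\frac1{\sqrt{\theta n}}+\max_{i\le n}\min\Big\{\frac1{\sqrt{k_i}},\sqrt{\frac d{\theta ik_i}},\frac1{\sqrt{\theta i}}\Big\}.\tag{2}
$$
In each case, the first term is the rate with unlimited local data.

**Optimization Algorithm.** The upper bounds use a few data-rich clients to correct the bias of many data-poor ones. The corrections have small values, but they are nonconvex and have large gradients. Our algorithm attains (2) while solving only convex subproblems. A random panel of clients supplies curvature, and a correction is applied only when a leverage score shows that this curvature can absorb it.

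**Sample Complexity.** If the learner chooses how many examples to draw from each client, the optimal totals are $\tilde\Theta(d/(\theta\varepsilon^2))$ for classification and $\tilde\Theta(\min\{d,\varepsilon^{-2}\}/(\theta\varepsilon^2))$ for convex losses. Equal allocations need $\tilde\Omega(d/(\theta\varepsilon^4))$ and $\tilde\Omega(1/(\theta\varepsilon^4))$. We assume no density or margin condition on the distribution of client losses.

### 1.2 Outline

Section 2 reviews related work and Section 3 states the problem. Section 4 gives the algorithms and Section 5 their guarantees, with matching lower bounds. Section 6 discusses extensions. The appendix contains the full proofs.

**Notation.** We write $s_+=\max\{s,0\}$ and use the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Tildes hide logarithmic factors.

## 2 Related Work

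Superquantile minimization is well understood when losses are observed exactly [3, 4]. Levy et al. [4] use multilevel Monte Carlo to remove the bias due to small batches, which here means small cohorts of clients. Recent work treats privacy [5] and uneven client participation [6]. Our bias arises within each client and persists for arbitrarily large cohorts.

Generalization to unseen clients has been studied for the average loss [7]. Agnostic federated learning [8] and multi-distribution learning [9, 10] control the worst loss over a fixed list of distributions. We control a tail of the population from which the clients are drawn.

Our problem is a conditional stochastic optimization problem with a nonsmooth outer function. For fixed $\theta$, the standard guarantees are $\tilde O(d\varepsilon^{-4})$ examples for empirical minimization [11] and $O(\varepsilon^{-4})$ for biased gradient descent [12]. The matching lower bound in [12] concerns a biased gradient oracle. Multilevel gradient methods reach $\tilde O(\varepsilon^{-2})$ when the outer function is smooth [13].

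For a *fixed* model, estimating the risk is the nested simulation problem of finance [14], where multilevel estimators achieve cost $\tilde O(\varepsilon^{-2})$ [15, 16]. The telescoping sum and the sequential refinement in Section 4 come from that literature. Multilevel estimates have also been used in sample average approximation [17]. They can be passed to a generic solver for approximately convex functions [18], but that solver needs values accurate to $\varepsilon/d$, which costs additional powers of $d$.

Our lower bound uses moment matching, as in nonsmooth functional estimation [19] and the estimation of a population of coin biases [20, 21]. The floor $\max\{1/k,1/\sqrt{k\log n}\}$ for equal sample sizes appears in those last two works for Wasserstein estimation. Our algorithm draws on statistical preconditioning [22], leverage scores relative to a uniform subsample [23], and the log-determinant potential [24]. To our knowledge, the rates (1)–(2) and a polynomial-time method attaining (2) are new.

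## 3 Problem Setup

### 3.1 Clients with Finite Data

A client is a data distribution $q$, drawn from an unknown population $\mathsf P$. Its loss under a model $w\in W$ is $F(w;q)=\mathbb E_{\xi\sim q}f(w;\xi)$, where $f$ is known and takes values in $[0,1]$.

The training clients $q_1,\dots,q_n$ are independent draws from $\mathsf P$. The learner sees $k_i$ independent examples from $q_i$. The sizes $k_1\ge\dots\ge k_n\ge1$ are fixed. Section 6 treats sizes that depend on the clients' distributions.

We consider two settings.

- *Classification:* $W$ is any family of $\pm1$ classifiers with VC dimension $d\ge2$, satisfying the usual measurability conditions, and $f$ is the zero-one loss.
- *Convex losses:* $W$ is the unit ball of $\mathbb R^d$, and each $f(\cdot;\xi)$ is convex and $1$-Lipschitz.

### 3.2 The Population Superquantile

Fix $\theta\in(0,1/2]$. The risk of $w$ is
$$
R(w)=\mathbb S_\theta\big(F(w;q)\big)=\min_{\eta\in\mathbb R}\Big\{\eta+\frac1\theta\,\mathbb E_{q\sim\mathsf P}\big(F(w;q)-\eta\big)_+\Big\}.\tag{3}
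$$
The minimum is attained at a $(1-\theta)$-quantile, which lies in $[0,1]$. Equivalently, $R(w)$ is the largest mean loss over subpopulations of mass $\theta$ [3].

Let $R^\star=\inf_W R$. The minimax excess risk is
$$
\mathcal M=\inf_{\hat w}\sup_{\mathsf P}\big(\mathbb ER(\hat w)-R^\star\big).
$$
In the convex setting we take its supremum over $f$.

## 4 Handling Data-Poor Clients

Fix $\varepsilon\in(0,1/2]$ and let $\Lambda=C_0\log(2/(\theta\varepsilon))$, with $C_0$ a large constant. Both methods use levels $j=0,\dots,J$, with resolutions and sample sizes
$$
\nu_j=2^{J-j}\varepsilon,\qquad K_j=\lceil\Lambda/\nu_j^2\rceil .
$$
For $x=(w,\eta)\in X=W\times[0,1]$, a client's *residual* is $r(x)=F(w;q)-\eta$. We write $\hat r_j(x)$ for its empirical version on the client's first $K_j$ examples.

### 4.1 A Multilevel Objective

For classification, take $\varepsilon=2^{-J}$ and set $Y_j=(\hat r_j-3\nu_j)_+$. The downward shift makes clients below the threshold contribute zero with high probability. This is what gives the optimal dependence on $\theta$.

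For $j\ge1$, let $\Delta_j$ be $Y_j-Y_{j-1}$ clipped to $[0,6\nu_j]$. Let $\hat{\mathbb E}_j$ denote the average over a group of
$$
n_j=\lceil d\Lambda\nu_j^2/(\theta\varepsilon^2)\rceil
$$
clients with $K_j$ examples each. We return a minimizer of
$$
\hat R(w)=\min_{\eta\in\{0,\varepsilon,\dots,1\}}\Big\{\eta+\frac1\theta\sum_{j=1}^J\hat{\mathbb E}_j\Delta_j(w,\eta)\Big\}.\tag{4}
$$

### 4.2 Optimization for Convex Losses

Objective (4) is nonconvex even for convex losses. Moreover, $\nabla\Delta_j$ can be of order one although $\Delta_j\le6\nu_j$, so its gradients are far noisier than its values. We use a different method.

**Smoothing.** We may assume that $f(\cdot;\xi)$ is $(1/\varepsilon)$-smooth. Otherwise, replace it by
$$
\min_{u\in W}\big\{f(u;\xi)+\|w-u\|^2/(2\varepsilon)\big\}.
$$
On $W$, this Moreau envelope is convex, $1$-Lipschitz, $[0,1]$-valued and within $\varepsilon/2$ of $f$.

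**Parameters.** Let $J$ be the largest nonnegative integer with $2^J\varepsilon\le d^{-1/2}$, or $0$ if there is none. Then $\max\{\varepsilon,d^{-1/2}/2\}\le\nu_0\le1$, and $d\nu_0^2\le1$ whenever $J\ge1$. Set
$$
T=\Big\lceil\frac{\Lambda^4}{\theta\varepsilon^2}\Big\rceil,\quad
\mu=\frac{36}\varepsilon,\quad
p_j=4^{-j-1},\quad
\lambda_0=0,\quad
\lambda_j=\frac{\varepsilon}{40(J+1)\nu_j}\quad(j\ge1).
$$

**Filtering Clients.** At the current point $x_t$, let $\tau$ be the first level $j\le J$ at which $\hat r_j(x_t)\ge3\nu_j$. Put $\tau=\infty$ if there is none. This is the level at which the client is certified to lie above the threshold.

Let $\chi$ be the piecewise linear function that equals $1$ on $[3,9]$ and $0$ outside $[2,10]$. Define
$$
v_j(x)=\chi\big(\hat r_j(x)/\nu_j\big)\nabla\hat r_j(x).
$$
The algorithm keeps a *panel* $B_j$ of earlier clients for each $j\ge1$. The leverage score of a new client is
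$$
s_j=v_j(x_t)^\top M_j(x_t)^{-1}v_j(x_t),\qquad
M_j(x)=\varepsilon^2I+\sum_{i\in B_j}v_{j,i}(x)v_{j,i}(x)^\top .
$$
The client is *admitted* if $\tau=0$, or if $1\le\tau\le J$ and $s_\tau\le1/400$. Let $\beta_j$ indicate that it is admitted with $\tau\le j$. This depends only on its first $K_j$ examples and the algorithm's current state.

**Curvature from the Panel.** Let $\phi_j$ be the smoothed hinge
$$
\phi_j(s)=\begin{cases}0,&s\le\nu_j,\\ (s-\nu_j)^2/(20\nu_j),&\nu_j\le s\le11\nu_j,\\ s-6\nu_j,&s\ge11\nu_j.\end{cases}
$$
A client who joins $B_j$ at time $t$ contributes the regularizer
$$
\psi_j(x)=\phi_j(\hat r_j(x))-\beta_j\big[\hat r_j(x_t)+\langle\nabla\hat r_j(x_t),x-x_t\rangle-6\nu_j\big].
$$
It is convex and nonnegative, because $\hat r_j$ is convex and $\phi_j$ is convex, nondecreasing and at least $(s-6\nu_j)_+$.

> **Algorithm 1.** Start with $H_1(x)=\frac\mu2\|x\|^2$ and empty panels. For $t=1,\dots,T$:
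>
> 1. Find $x_t=(w_t,\eta_t)\in X$ such that $\langle\nabla H_t(x_t),x-x_t\rangle\ge-\theta\varepsilon$ for all $x\in X$.
> 2. Set $g_t=(0,\theta)$ and $\Psi_t=0$. Randomly choose at most one of the following actions.
>    - *Gradient step at level $j\ge0$, with probability $p_j$.* Take a new client. If it is admitted with $\tau=j$, add $(1-\lambda_j)G_j/p_j$ to $g_t$. Here $G_j$ is the gradient at $x_t$ of its empirical residual on $K_j$ held-out examples.
>    - *Panel step at level $j\ge1$, with probability $\lambda_jp_j$.* Take a new client, set $\Psi_t=\psi_j/p_j$, and add the client to $B_j$.
> 3. Set $H_{t+1}(x)=H_t(x)+\langle g_t,x-x_t\rangle+\Psi_t(x)$.
>
> Return $\bar w=T^{-1}\sum_tw_t$.

## 5 Theoretical Analysis

We first state the main result, and then the bounds from which it follows.

**Theorem 1.** *Let $\mathcal E$ be (1) for classification and (2) for convex losses. For every $n$, every profile $k_1\ge\dots\ge k_n$ and every $\theta\in(0,1/2]$,*
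$$
\frac{c\,\min\{1,\mathcal E\}}{\sqrt{\log(4n)}}\ \le\ \mathcal M\ \le\ C\,\mathcal E\log^{5/2}(4n).
$$
*In the convex setting, Algorithm 1 attains the upper bound.*

**Remark 1 (About the Rate).** For $n\ge d/\theta$, the rate (1) is within a constant of $\sqrt{d/(\theta n_{\rm eff})}$, with $n_{\rm eff}$ as in the abstract. For power-law sizes $k_i=\lceil(n/i)^a\rceil$, it is of order
$$
\big(d/(\theta n)\big)^{\min\{a,1\}/2}.
$$
Thus Zipf's law, $a=1$, is the threshold at which finite local data stops being a limitation. For that profile, keeping only the richest clients and truncating them to a common size gives exponent at best $1/4$, compared with the optimal $1/2$.

### 5.1 Upper Bounds

**Theorem 2.** *For convex losses, suppose there are disjoint groups $j=0,\dots,J$ of $\lceil4^{-j}T\rceil$ clients with $2K_j$ examples each. Then Algorithm 1 satisfies*
$$
\mathbb ER(\bar w)-R^\star\le C\varepsilon .
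$$
*It uses $\mathrm{poly}(d,1/\theta,1/\varepsilon)$ arithmetic operations and evaluations of the smoothed losses and their gradients.*

*Proof sketch.* Any rule for filtering clients gives an affine minorant of the objective in (3). Rejecting a client certified at level $j$ therefore costs only $O(\nu_j)$, however large its gradient is. The gradient of an admitted client is nearly a small combination of panel gradients, and the panel's curvature absorbs it at cost $O(\nu_js_j)$. A panel of size $N$ has mean leverage $\tilde O(d/N)$, uniformly in $x$. Finally, the factors $1-\lambda_j$ leave enough slack in the minorant to pay for the regularizers. Appendix A gives the details.

**Theorem 3.** *For classification, a minimizer $\hat w$ of (4) satisfies $\mathbb ER(\hat w)-R^\star\le C\Lambda\varepsilon$.*

Appendix B proves this and deduces the upper bound of Theorem 1.

### 5.2 Lower Bounds

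**Theorem 4.** *Fix a rank $i\le n$ and let $\gamma_i=(k_i\min\{k_i,\log(4n)\})^{-1/2}$. For classification and for convex losses, respectively,*
$$
\mathcal M\ge c\min\Big\{\gamma_i,\ \gamma_i\sqrt{\frac d{\theta i}}\Big\},\qquad
\mathcal M\ge c\min\Big\{\gamma_i,\ \gamma_i\sqrt{\frac d{\theta i}},\ \frac1{\sqrt{\theta i}}\Big\}.
$$
*With $(\gamma_i,i)$ replaced by $(1,n)$, these bounds hold even with unlimited local data.*

Maximizing over $i$ gives the lower bound of Theorem 1. In particular, if all clients hold at most $k$ examples, no number of clients brings the excess risk below $c/k$.

*Proof sketch.* We encode independent signs in distributions of client losses that share many moments. Clients of rank at least $i$ hold too few examples to reveal the signs. The remaining clients are too few to recover them. See Appendix C.

### 5.3 The Total Number of Examples

Suppose now that the learner draws examples one at a time, each from a new client or from an earlier client of its choice.

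**Theorem 5.** *For $\varepsilon\le c$, the smallest budget of examples that guarantees expected excess risk $\varepsilon$ is*
$$
\tilde\Theta\Big(\frac d{\theta\varepsilon^2}\Big)\ \text{ for classification},\qquad
\tilde\Theta\Big(\frac{\min\{d,\varepsilon^{-2}\}}{\theta\varepsilon^2}\Big)\ \text{ for convex losses}.
$$
*Allocations fixed in advance attain both bounds. Equal allocations require $\tilde\Omega(d/(\theta\varepsilon^4))$ and $\tilde\Omega(1/(\theta\varepsilon^4))$ examples, respectively.*

## 6 Discussion

**Informative Sample Sizes.** Data-rich clients can correct the bias of data-poor ones because both come from the same population. Without this assumption the answer changes. The error floor becomes a superquantile of the local noise levels.

**Proposition 6.** *In the convex setting, let the pairs $(q,k)$ be i.i.d., with a given marginal law for $k$ and arbitrary dependence between $q$ and $k$. Up to powers of $\log(4n)$, the minimax excess risk is*
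$$
\min\big\{1,\ (\theta n)^{-1/2}+\mathbb S_\theta(k^{-1/2})\big\}.
$$

**Other Nonsmooth Outer Functions.** Let $\varphi$ be convex, nondecreasing and $1$-Lipschitz on $[0,1]$. Then $\varphi(s)=\varphi(0)+\mathbb E(s-U)_+$ for some random $U\in[0,1]$. With probability $1/2$, give a client its own $U$ and the loss $(1+f-U)/2$. Otherwise give it the constant loss $1/2$. At $\theta=1/2$, the resulting risk is $\frac12+\frac12(\mathbb E\varphi(F)-\varphi(0))$. Algorithm 1 therefore minimizes $\mathbb E\varphi(F(w;q))$ from $\tilde O(\min\{d\varepsilon^{-2},\varepsilon^{-4}\})$ examples.

**Limitations.** Our bounds count examples. Panel clients are queried repeatedly, and we claim neither optimal communication nor differential privacy. The logarithmic gaps matter when $n$ is exponential in the local sample sizes.

## 7 Conclusion

We have characterized the statistical cost of learning for tail clients, for every profile of local sample sizes. Equal sizes impose an error floor, while a Zipf profile is as useful as unlimited local data, up to logarithmic factors. For convex losses the optimal rate is attainable in polynomial time.

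# Appendix

We use Hoeffding's inequality for vectors [25]. The average of $K$ independent centered vectors of norm at most $2$ has norm above $\nu$ with probability at most $2e^{-K\nu^2/8}$.

Consequently, any fixed collection of at most four value or gradient estimates per level is accurate to within the respective $\nu_j$, except with probability $8(J+1)e^{-\Lambda/8}\le\theta\varepsilon^5$. Every quantity that we bound on such an *accuracy event* is at most $C\varepsilon^{-4}$ in absolute value. We may therefore assume accuracy inside expectations, at an additive cost of $C\theta\varepsilon$.

## A Convergence Analysis

### A.1 Leverage Relative to a Random Panel

**Lemma 7.** *Fix a level and suppress its index. For a panel of $N\le T$ i.i.d. clients with matrix $M_N(x)$, let*
$$
u_N(x)=\mathbb E\big[\min\{1,v(x)^\top M_N(x)^{-1}v(x)\}\mid\text{panel}\big],
$$
*where $v$ comes from an independent client. Then $\mathbb E\sup_{x\in X}u_N(x)\le Cd\Lambda/(N+1)$.*

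*Proof.* The case $N=0$ is trivial. Fix $x$, add the clients one at a time, and put $Z_i=\min\{1,v_i^\top M_{i-1}^{-1}v_i\}$. Since $\|v_i\|^2\le2$ and $\min\{1,s\}\le2\log(1+s)$,
$$
\sum_{i\le N}Z_i\le2\log\frac{\det M_N}{\det M_0}\le2(d+1)\log(1+2N/\varepsilon^2)\le Cd\Lambda .
$$
The conditional mean of $Z_i$ is $u_{i-1}(x)$, and $e^{-z}\le1-z/2$ on $[0,1]$. Hence
$$
\mathbb E\exp\Big(\sum_{i\le N}\big(u_{i-1}(x)/2-Z_i\big)\Big)\le1.
$$
The sequence $u_i(x)$ is nonincreasing, so $\mathbb Ee^{Nu_N(x)/2}\le e^{Cd\Lambda}$.

Each map $v(\cdot)$ is $(3/\varepsilon)$-Lipschitz and $M_N\succeq\varepsilon^2I$. Thus $u_N$ is $CN\varepsilon^{-5}$-Lipschitz. Its supremum is within $1/N$ of its maximum on a fixed net of size $e^{Cd\Lambda}$. Sum the exponential moment bound over this net and apply Jensen's inequality. ∎

### A.2 Proof of Theorem 2

First suppose that the supply of clients is unlimited. Let $x^\star=(w^\star,\eta^\star)\in X$ jointly minimize (3), so that
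$$
\theta R^\star=\theta\eta^\star+\mathbb E\,r(x^\star)_+.
$$
Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history up to the choice of $x_t$.

For the analysis, draw a client at every step, independently of the action, with enough data for all levels. For this client put
$$
r=r(x_t),\qquad r^\star=r(x^\star),\qquad
\ell=r+\langle\nabla r(x_t),x^\star-x_t\rangle\le r^\star .
$$
The accuracy event says that $\hat r_j(x_t)$, $\hat r_j(x^\star)$, $\nabla\hat r_j(x_t)$ and $G_j$ are all within $\nu_j$ of their means given $q$. Let $A=\{\tau\le J\}$. On the accuracy event:

- $r\ge2\varepsilon$ on $A$, and $r<4\varepsilon$ off $A$.
- If $\tau=j\ge1$, then $r<8\nu_j$ and $\hat r_j(x_t)\in[3\nu_j,9\nu_j]$. In particular, $v_j(x_t)=\nabla\hat r_j(x_t)$.

Finally, define
$$
U_t=\sum_{j=1}^J\nu_j\,\mathbb E_t\min\{1,s_j\}.
$$

**1. A regret inequality.** Let
$$
D_t(y)=H_t(x_t+y)-H_t(x_t)-\langle\nabla H_t(x_t),y\rangle,\qquad
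S_t=\sup_{y:\,x_t+y\in X}\{-\langle g_t,y\rangle-D_t(y)\}.
$$
The choice of $x_t$ and the inequality $\Psi_t\ge0$ give $\min_XH_{t+1}\ge\min_XH_t-S_t-\theta\varepsilon$. Sum over $t$ and compare with $H_{T+1}(x^\star)$. Since $\min H_1=0$ and $H_1(x^\star)\le\mu$,
$$
\sum_t\big[\langle g_t,x_t-x^\star\rangle-\Psi_t(x^\star)\big]\le\mu+T\theta\varepsilon+\sum_tS_t.\tag{5}
$$

**2. Paying for the regularizers.** Put $\pi=1-\lambda_\tau$ for an admitted client, and $\pi=0$ otherwise. Given $q$, the held-out gradients are independent of the filtering decision. Averaging over the action therefore gives
$$
\mathbb E_t\big[\langle g_t,x_t-x^\star\rangle-\Psi_t(x^\star)\big]
=\theta(\eta_t-\eta^\star)+\mathbb E_t\Big[\pi(r-\ell)-\sum_{j\ge1}\lambda_j\psi_j(x^\star)\Big].\tag{6}
$$
We have $\phi_j(s)\le(s-\nu_j)_+$, and $X$ has diameter less than $3$. On the accuracy event, it follows that
$$
\psi_j(x^\star)\le r^\star_+-\beta_j\ell+10\beta_j\nu_j .
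$$
For an admitted client, $\beta_j=\mathbf 1\{j\ge\tau\}$. The parameters satisfy
$$
\sum_{j<\tau}\lambda_j\le\lambda_\tau,\qquad
\sum_{j\ge\tau}\lambda_j\le1-\lambda_\tau,\qquad
10\sum_j\lambda_j\nu_j\le\varepsilon/4 .
$$
Both $r_+^\star$ and $r_+^\star-\ell$ are nonnegative. Hence
$$
\sum_{j\ge1}\lambda_j\psi_j(x^\star)\le r_+^\star-\pi\ell+\tfrac\varepsilon4\mathbf 1_A.\tag{7}
$$
This also holds for a client who is not admitted, since then $\pi$ and all $\beta_j$ vanish and $\sum_j\lambda_j\le1$.

**3. The cost of filtering.** An admitted client has $\pi r\ge r-\varepsilon/4$, because $\lambda_0=0$ and $8\lambda_j\nu_j\le\varepsilon/4$. A client certified at level $j\ge1$ but rejected has
$$
r\le8\nu_j\le3200\,\nu_j\min\{1,s_j\}.
$$
Moreover, $r\mathbf 1_A\ge(r-4\varepsilon)_++2\varepsilon\mathbf 1_A$. Together these give
$$
\pi r\ge(r-4\varepsilon)_++\tfrac74\varepsilon\mathbf 1_A-C\sum_{j\ge1}\nu_j\min\{1,s_j\}.
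$$
Using the threshold $\eta_t+4\varepsilon$ in (3), we have $\theta\eta_t+\mathbb E_t(r-4\varepsilon)_+\ge\theta R(w_t)-4\theta\varepsilon$. Substituting these bounds and (7) into (6) yields
$$
\mathbb E_t\big[\langle g_t,x_t-x^\star\rangle-\Psi_t(x^\star)\big]
\ge\theta\big(R(w_t)-R^\star\big)+\varepsilon\mathbb P_t(A)-C\theta\varepsilon-CU_t.\tag{8}
$$

**4. Bounding the stability term.** Put $h_j(u)=\frac1{20}\min\{u^2/\nu_j,|u|\}$. For $s\in[2\nu_j,10\nu_j]$,
$$
\phi_j(s+u)-\phi_j(s)-\phi_j'(s)u\ge h_j(u).
$$
This is an equality for $|u|\le\nu_j$, and convexity extends it to larger $|u|$.

Each empirical residual lies above its tangent, and $\phi_j$ is nondecreasing. Apply the last inequality to every panel member whose cutoff $\chi$ is nonzero at $x_t$. Since $0\le\chi\le1$ and all other terms of $H_t$ are convex, for each $j\ge1$ we obtain
$$
D_t(y)\ge\frac\mu2\|y\|^2+\frac1{p_j}\sum_{i\in B_j}h_j\big(\langle v_{j,i}(x_t),y\rangle\big).\tag{9}
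$$

Consider a gradient step at level $j\ge1$ whose client is admitted with $\tau=j$. Evaluate all vectors at $x_t$, and set $z=M_j^{-1}v_j$ and $\alpha_i=\langle v_{j,i},z\rangle$. Then
$$
v_j=\varepsilon^2z+\sum_i\alpha_iv_{j,i},\qquad
\varepsilon^2\|z\|^2+\sum_i\alpha_i^2=s_j\le\frac1{400}.
$$
For $|\alpha|\le1/20$ and all $u$, we have $|\alpha u|\le h_j(u)+5\nu_j\alpha^2$. Therefore
$$
|\langle v_j,y\rangle|\le\varepsilon\|y\|+\sum_ih_j(\langle v_{j,i},y\rangle)+5\nu_js_j .
$$
Accuracy gives $\|G_j-v_j\|\le2\nu_j$. Combining this with (9),
$$
S_t\le\frac{(\theta+3\nu_j/p_j)^2}{2\mu}+\frac{5\nu_js_j}{p_j}
\le\frac{\theta^2}\mu+\frac{\varepsilon+5\nu_js_j}{p_j}.
$$
The last step uses $\nu_j^2/p_j=4\nu_0^2\le4$ and $\mu=36/\varepsilon$.

In all other cases, use $S_t\le\|g_t\|^2/(2\mu)$. For a level-zero gradient step with $\tau=0$, this is at most $\theta^2/\mu+\varepsilon/p_0$. Otherwise it is at most $\theta^2/\mu$. Averaging over the action gives
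$$
\mathbb E_tS_t\le\varepsilon\mathbb P_t(A)+5U_t+C\theta\varepsilon.\tag{10}
$$

**5. Summing the bounds.** When (8) and (10) are inserted into (5), the terms $\varepsilon\mathbb P_t(A)$ cancel. This leaves
$$
\theta\sum_t\big(\mathbb ER(w_t)-R^\star\big)\le\mu+CT\theta\varepsilon+C\sum_t\mathbb EU_t .
$$
Panel membership does not depend on the data. At time $t$, the panel $B_j$ thus consists of an independent $\mathrm{Bin}(t-1,\lambda_jp_j)$ number of i.i.d. clients. In particular, $\mathbb E(1+|B_j|)^{-1}\le1/(t\lambda_jp_j)$. Lemma 7 gives
$$
\sum_t\mathbb EU_t\le Cd\Lambda\log(eT)\sum_{j=1}^J\frac{\nu_j}{\lambda_jp_j}
\le C\Lambda^2\,\frac{J(J+1)\,d\nu_0^2}\varepsilon\le\frac{C\Lambda^4}\varepsilon .
$$
Divide by $\theta T$ and use the convexity of $R$ to obtain $\mathbb ER(\bar w)-R^\star\le C\varepsilon$.

**6. Clients and computation.** The number of level-$j$ requests is binomial with mean at most $4^{-j}T/2$. Since $4^{-j}T\ge\Lambda^4$, a Chernoff bound shows that some group runs out with probability at most $\varepsilon$. In that case we return any model.

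Each $H_t$ is strongly convex and $CT\varepsilon^{-3}$-smooth. Projected gradient descent therefore performs step 1 of the algorithm in polynomially many iterations. ∎

## B Classification and General Profiles

### B.1 Proof of Theorem 3

Fix $x$ and work on the event that $|\hat r_j-r|\le\nu_j$ for all $j$. Then
$$
(r-4\nu_j)_+\le Y_j\le(r-2\nu_j)_+ .
$$
Thus $0\le Y_j-Y_{j-1}\le6\nu_j$, and no clipping occurs. Since $Y_0=0$, we get $\sum_j\Delta_j=Y_J\in[(r-4\varepsilon)_+,r_+]$.

Let $\alpha_j=\varepsilon/\nu_j\le1$. Then $\sum_j\alpha_j\Delta_j\le\min\{Y_J,6J\varepsilon\}$, and so
$$
\sum_j(1-\alpha_j)\Delta_j\ge(r-10J\varepsilon)_+,\qquad
\sum_j(1+\alpha_j)\Delta_j\le(r+6J\varepsilon)_+.\tag{11}
$$

We use the relative deviation bound of [26, Theorem 3]. Suppose a class of $[0,M]$-valued functions has at most $\Pi$ restrictions to any $2N$ points. For $N$ i.i.d. observations, $\upsilon>0$ and $\alpha\in(0,1)$,
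$$
\mathbb P\big(\exists g:\ |\hat{\mathbb E}g-\mathbb Eg|>\alpha(\upsilon+\hat{\mathbb E}g+\mathbb Eg)\big)\le4\Pi e^{-\alpha^2\upsilon N/(16M)} .
$$
Apply it to the functions $\Delta_j(w,\eta)$, with $\eta$ on the grid and one client as one observation. Sauer's lemma on $2n_jK_j$ examples gives $\log\Pi\le Cd\Lambda$.

Take $\alpha=\alpha_j/3$ and $\upsilon=C\nu_jd\Lambda/(\alpha_j^2n_j)$. With probability at least $1-\varepsilon$, simultaneously for all $j$, all $w$ and all grid values $\eta$,
$$
|\hat{\mathbb E}_j\Delta_j-\mathbb E\Delta_j|\le\alpha_j\mathbb E\Delta_j+C\theta\varepsilon .
$$
Taking expectations in (11) now yields
$$
\mathbb E(r-10J\varepsilon)_+-CJ\theta\varepsilon
\le\sum_j\hat{\mathbb E}_j\Delta_j
\le\mathbb E(r+6J\varepsilon)_++CJ\theta\varepsilon .
$$
The left inequality and (3) give $\hat R(w)\ge R(w)-CJ\varepsilon$.

For the reverse bound, let $\eta_w\in[0,R(w)]$ minimize (3). Evaluate (4) at the first grid point that is at least $\eta_w+6J\varepsilon$. If there is none, use $\eta=1$, where all $\Delta_j$ vanish. Either choice gives $\hat R(w)\le R(w)+CJ\varepsilon$. The theorem follows from this uniform bound. ∎

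### B.2 The Upper Bound of Theorem 1

Assign clients to levels $J,J-1,\dots$ in decreasing order of sample size. We show that each client has enough examples for its level.

For convex losses, take $\varepsilon=C_1\mathcal E\log^{5/2}(4n)$ with $C_1$ large. If $\varepsilon>1/2$, the claimed bound is trivial. Otherwise $\theta\varepsilon\ge\theta\varepsilon^2\ge1/n$, so $\Lambda\le C_0\log(4n)$.

A client assigned to level $j$ has rank
$$
i\le C4^{-j}T\le\frac{C\Lambda^4\min\{1,d\nu_j^2\}}{\theta\varepsilon^2}<\frac1{\theta\mathcal E^2}\le n .
$$
So this client exists, and $(\theta i)^{-1/2}>\mathcal E$. By (2), one of the other two terms at rank $i$ is at most $\mathcal E$. Therefore
$$
k_i\ge\frac1{\mathcal E^2}\min\Big\{1,\frac d{\theta i}\Big\}\ge\frac{\varepsilon^2}{C\Lambda^4\nu_j^2\mathcal E^2}\ge2K_j ,
$$
and Theorem 2 applies.

For classification, let $\varepsilon$ be $C_1\mathcal E\log(4n)$ rounded up to a power of two. Again we may assume $\varepsilon\le1/2$. Now $i\le Cd\Lambda\nu_j^2/(\theta\varepsilon^2)\le d/(\theta\mathcal E^2)\le n$. By (1),
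$$
k_i\ge\frac{\varepsilon^2}{C\Lambda\nu_j^2\mathcal E^2}\ge K_j .
$$
Theorem 3 gives excess risk at most $C\mathcal E\log^2(4n)$. ∎

## C Lower Bounds

### C.1 A Distribution with Vanishing Odd Moments

**Lemma 8.** *For every integer $L\ge1$, there is a random variable $Z$ with $1/(4L)\le|Z|\le1$ whose odd moments of order at most $L$ vanish, and for which $\kappa:=\mathbb E\operatorname{sign}Z\ge1/2$.*

*Proof.* Suppose an odd polynomial $P$ of degree at most $L$ satisfies $|P-1|<1/2$ on $I=[1/(4L),1]$. Put $M=\max_{[-1,1]}|P|$. Bernstein's inequality $|P'(s)|\le LM/\sqrt{1-s^2}$ and $P(0)=0$ give $|P(s)|\le0.26M$ for $|s|\le1/(4L)$. The maximum is therefore attained on $I$, so $M<3/2$. Then $P(1/(4L))<0.4$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is a signed measure on $I$, of total variation $1$ and total mass at least $1/2$, that annihilates these odd polynomials. Let the law of $Z$ be its positive part plus the reflection of its negative part. ∎

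### C.2 Proof of Theorem 4

Let $k=k_i$ and set
$$
L=\min\{k,\lceil\log_2(4n)\rceil\},\qquad
\Gamma=\sqrt{\frac L{4ek}},\qquad
\gamma=\frac\Gamma{4L}.
$$
Then $\gamma$ is within a constant factor of $\gamma_i$. Let $D=d-1$ for classification and $D=\min\{d,\lfloor\gamma^{-2}\rfloor\}$ for convex losses. Put $\zeta=\frac15\min\{1,\sqrt{D/(\theta i)}\}$.

**1. The population.** Draw $b$ uniformly from $\{\pm1\}^D$. Each client has a uniform type $a\in\{1,\dots,D\}$ and parameters $(\sigma,z)$. With probability $1-\theta$, we set $\sigma=z=0$.

Otherwise the client is *active*. Then $\sigma$ is a uniform sign and $z=\omega\Gamma Z$. Here $\omega$ is a sign with conditional mean $-\sigma b_a\zeta$, and $Z$ is an independent variable from Lemma 8. Note that $|z|\ge\gamma$ for active clients.

In the convex setting, an example is $(a,\sigma,y)$, where $y$ is a sign with mean $z$. Its loss is
$$
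\tfrac12+\tfrac14(y+\sigma t_a),\qquad t_a=\gamma\sqrt D\,w_a .
$$

For classification, take shattered points $o_0,\dots,o_D$. With equal probability, an example is $(o_0,-y)$ or $(o_a,-y')$, where the signs $y,y'$ have means $z,\sigma\gamma$. The law of $(\sigma,z)$ is invariant under negation, so negating a classifier preserves its risk. We may thus assume $w(o_0)=1$, and we put $t_a=\gamma w(o_a)$.

In both settings,
$$
F(w;q)=\tfrac12+\tfrac14(z+\sigma t_a),\qquad\|t\|\le\gamma\sqrt D,
$$
and $t=\gamma b$ is feasible.

**2. Wrong signs cause excess risk.** At least $1-\theta\ge\theta$ of the clients have loss exactly $1/2$, and at most $\theta$ have a larger loss. Hence $\eta=1/2$ minimizes (3).

For active clients, $(z+\sigma t_a)_+\ge z_++\sigma t_a\mathbf 1\{z>0\}$, with equality when $|t_a|\le\gamma$. Given the type, the mean of $\sigma\mathbf 1\{z>0\}$ among active clients is $-b_a\zeta\kappa/2$.

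Let $m$ count the types with $b_at_a\le0$. By Cauchy–Schwarz, $\langle b,t\rangle\le\gamma\sqrt{D(D-m)}\le\gamma(D-m/2)$. Therefore
$$
R(w)-R^\star\ge\frac{\zeta\kappa}{8D}\big(\gamma D-\langle b,t\rangle\big)\ge\frac{\zeta\gamma m}{32D}.\tag{12}
$$

**3. The signs are hard to recover.** We bound the change in the law of the data when one sign $b_a$ is flipped.

The data of a client of rank at least $i$ can be generated from its type, $\sigma$, and $k$ signs $y_1,\dots,y_k$ with mean $z$. Given $z$, these signs have probability $2^{-k}\prod_l(1+y_lz)$. The variables $\Gamma Z$ and $-\Gamma Z$ share their first $L$ moments. Expand the product and use the orthogonality of monomials on $\{\pm1\}^k$. The total variation distance between the two resulting mixtures is at most
$$
\Big(\sum_{l>L}\binom kl\Gamma^{2l}\Big)^{1/2}\le\Big(\sum_{l>L}4^{-l}\Big)^{1/2}\le2^{-L}.
$$
It is zero if $L=k$. All these clients together thus contribute at most $1/4$ in total variation.

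For each client of smaller rank, reveal its type, $\sigma$ and $\omega$. Given these, its data do not depend on $b$. The Kullback–Leibler divergence per client is at most
$$
\frac\theta D\,\zeta\log\frac{1+\zeta}{1-\zeta}\le\frac{3\theta\zeta^2}D .
$$
The sum is at most $3/25$. By Pinsker's inequality, these clients also contribute at most $1/4$.

The total variation distance is therefore at most $1/2$, and every estimate of $b_a$ errs with probability at least $1/4$. Hence $\mathbb Em\ge D/4$, and (12) gives $\mathcal M\ge\zeta\gamma/128$. Substituting $D$ and $\zeta$ proves the first claim.

For unlimited local data, take $Z=\Gamma=\gamma=1$ and $i=n+1$, so that every client is covered by the Kullback–Leibler bound. ∎

### C.3 Proof of Theorem 5

Theorem 2 uses at most $C(J+1)T\Lambda/\nu_0^2$ examples, and $\nu_0^{-2}\le\min\{4d,\varepsilon^{-2}\}$. Theorem 3 uses at most $CJd\Lambda^2/(\theta\varepsilon^2)$. Rescaling $\varepsilon$ gives the upper bounds.

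For equal sizes $k$, Theorem 4 forces $k\ge c/(\varepsilon^2\log(4n))$. It also forces $n\ge cd/(\theta\varepsilon^2)$ for classification and $n\ge c/(\theta\varepsilon^2)$ for convex losses. This proves the claim about equal allocations.

A learner that draws $N$ examples meets at most $N$ clients. The unlimited-data case of Theorem 4 therefore gives the adaptive lower bound for classification. It remains to treat adaptive learners with convex losses.

**1. The population.** Take $\gamma=64\varepsilon\le1/4$ and $D=\min\{d,\lfloor\gamma^{-2}\rfloor\}$. Keep the loss and the uniform signs $b$ of Section C.2. Now every client has uniform $a$ and uniform $\sigma\in\{\pm1\}$, and is independently marked with probability $2\theta$. A marked client with $\sigma=-b_a$ is *special* and has $z=2\gamma$. All others have $z=0$.

At $t=\gamma b$, every client has $z+\sigma t_a\le\gamma$. For an arbitrary $t$, select mass $\theta/D$ from each type as follows.

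- If $b_at_a\le0$, select the special clients. They have $z+\sigma t_a\ge2\gamma$.
- Otherwise, select equal masses of special clients and of clients with $\sigma=b_a$. Their mean of $z+\sigma t_a$ is $\gamma$.

The subpopulation form of the superquantile gives $R(w)-R^\star\ge\gamma m/(4D)$.

**2. Testing one sign.** Reveal each client's $(a,\sigma)$ for free. Fix a type $a$, and stop the learner if it tries to draw more than $8N/D$ examples of that type. Averaged over $a$ and $b$, this happens with probability at most $1/8$.

Let $P_0$ be the law of the stopped transcript when type $a$ has no special clients. Let $P_\pm$ be its laws when $b_a=\pm1$, with the other signs fixed. A fair sign has divergence at most $3\gamma^2$ from a sign with mean $2\gamma$. Under $P_0$, the transcript is independent of the marks of type $a$. Convexity over these marks and the chain rule give
$$
\mathrm{KL}(P_0\,\|\,P_\pm)\le2\theta\cdot\frac{8N}D\cdot3\gamma^2 .
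$$
If $N\le D/(400\theta\gamma^2)$, Pinsker's inequality gives $\mathrm{TV}(P_+,P_-)\le1/2$. The original learner then has $\mathbb Em\ge(1/4-1/8)D$. Its expected excess risk is at least $\gamma/32>\varepsilon$. ∎

### C.4 Proof of Proposition 6

Let $\hat F(w)$ be a client's empirical loss. For fixed $w$, Hoeffding's inequality gives $|\hat F-F|\le\sqrt{\log(4n)/k}$ except with probability $1/n$. By monotonicity and subadditivity of the superquantile,
$$
|\mathbb S_\theta(\hat F(w))-R(w)|\le\sqrt{\log(4n)}\;\mathbb S_\theta(k^{-1/2})+\frac1{\theta n}.
$$
Regard each local dataset as one example with loss $\hat F$, and each client as a point mass on that example. Such clients have unlimited data. Theorem 1 therefore minimizes $\mathbb S_\theta(\hat F(w))$ to accuracy $\tilde O((\theta n)^{-1/2})$, which proves the upper bound.

The lower bound $c\min\{1,(\theta n)^{-1/2}\}$ holds by Theorem 4. For the other term, use the construction of Section C.2 with $D=\zeta=1$. Let the active clients be the $\theta$ fraction with the fewest examples, breaking ties at random. Give each the parameters $L,\Gamma,\gamma$ for its own size $k$, and record $\gamma$ in its examples.

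Moment matching now applies to every client, so the data laws for $b=\pm1$ are within $1/4$ in total variation. As in (12), a wrong sign costs at least
$$
c\,\mathbb E[\gamma\mid\text{active}]\ge\frac{c\,\mathbb S_\theta(k^{-1/2})}{\sqrt{\log(4n)}}.\qquad∎
$$
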